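\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Detection of Arbitrary Communities in Large Noisy Networks without False Merges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks on $n$ nodes in which any number of arbitrary fixed graphs, the communities, are interconnected by independent random edges and corrupted by Erd\H{o}s--R\'enyi noise. We give a polynomial-time algorithm that needs only the observed graph and the total probability of an external edge. With high probability it never groups nodes of different communities together, and every cut that it leaves inside a community differs from a constant block at the external density by $O(\sqrt{n\log n})$ in operator norm. A community is therefore recovered, up to a few nodes, unless it has a cut with large sides that is almost as featureless as a random interconnection. No assortativity, expansion or low-rank assumption is made. The order $\sqrt{n\log n}$ is optimal for dense networks, even among algorithms with unlimited running time. For expected degrees at most $d\ge\log n$ the bound improves to $O(\sqrt d\log^{3/2}n)$ whenever this is smaller. It is within a factor $\log n$ of optimal when $d$ is comparable to the external degree.
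\end{abstract}

\section{Introduction}
Community detection asks for the groups from which a network was assembled, given only its adjacency matrix $A$. A model that commits to very little takes the communities to be arbitrary graphs and assumes only that the edges between them are random, each present with probability $p$. Chen and Hero \cite{CH15noisy,CH15} analyzed spectral clustering in this model. They found that the Fiedler vector separates two communities when $p$ is below a critical value $p^*$ and fails above it. For noiseless communities of equal size $n/2$ with graph Laplacians $L_1,L_2$, the critical value is $p^*=2\min_k\lambda_2(L_k)/n$. They also proposed a test of whether the computed clusters can be trusted.

Their work raises two questions about the model itself. Which communities can be detected by an efficient method? And can a method be trusted when nothing is known about the communities?

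There is one evident obstruction. A community may itself consist of two pieces joined at random with probability $p$, and then it cannot be told apart from two communities. To measure how close a cut is to this situation, subtract $p$ from each entry of its block of the adjacency matrix and take the operator norm. We call the result the \emph{strength} of the cut. A random cut of a dense network has strength of order $\sqrt n$.

In this paper we prove that weak cuts are the only obstruction, up to a factor $\sqrt{\log n}$ in dense networks. When the external edge probability is known, our algorithm returns with high probability a partition in which every part lies inside one community and every union of parts defines a cut of strength $O(\sqrt{n\log n})$. This holds for all communities, provided they are fixed before the random edges are drawn. We also prove that the factor $\sqrt{\log n}$ is necessary for any method that avoids false merges. The algorithm works as follows:
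\begin{enumerate}
\item Turn the observed graph into $O(\log n)$ noisier copies whose external entries are independent and symmetric.
\item Choose a random union of the current parts, and threshold the singular values of the corresponding cut in each copy.
\item Merge two parts if some entry between them has the same sign in most copies, and return to step 2.
\end{enumerate}
A symmetry argument shows that an entry between different communities is very unlikely to pass step 3, even though the same copies are reused in order $n$ adaptive rounds. A perturbation argument shows that every strong cut has an entry that does pass, whatever its rank and without any gap between its singular values.

\section{Network Model and Related Works}
The node set $[n]$ is the disjoint union of communities $V_1,\dots,V_K$ of sizes $n_1,\dots,n_K$. Community $k$ carries an arbitrary fixed simple graph with adjacency matrix $A_k$ and Laplacian $L_k$, whose eigenvalues are $0=\lambda_1(L_k)\le\lambda_2(L_k)\le\cdots$. A pair of nodes is \emph{internal} if it lies in one community and \emph{external} otherwise. Each external pair is joined with probability $p$. Noise then turns each remaining non-edge into an edge with probability $q$. All these choices are independent, and the result is the observed matrix $A$. For $K=2$ this is the simple-graph form of the model in \cite{CH15noisy}.

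An external pair is observed as an edge with probability $t=p+q-pq$. Define the block-diagonal matrix $B$ by
\[
B_{uv}=(1-q)\big((A_k)_{uv}-p\big)\quad\text{for distinct }u,v\in V_k,
\]
with all other entries zero. Then $\E A_{uv}-t=B_{uv}$ for $u\ne v$. Let $\Delta$ be the largest degree in the graphs $A_k$, and put
\[
d=\Delta+nt+\log n,\qquad \tau=\tau(d)=\min\big\{\sqrt{n\log n},\ \sqrt d\,\log^{3/2}n\big\}.
\]
Since $d\le3n$, we have $\sqrt{d\log n}\le2\tau$.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\circ$ for the entrywise product, $J$ for the all-one matrix, and $X_{S,T}$ for the submatrix of $X$ with rows $S$ and columns $T$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $n$ is always sufficiently large.

A partition $\cP$ of $[n]$ is \emph{pure} if each part is contained in a community. The \emph{residual} of a symmetric matrix $X$ is
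\[
\rho(X,\cP)=\max\big\{\|X_{S,S^c}\|:\ S\text{ is a union of parts of }\cP\big\}.
\]
The partition into singletons is pure, and the partition with one part has residual zero. The difficulty is to obtain purity and a small residual together. For each community define
\[
\gamma_k(m)=\min_{\substack{S\subset V_k\\ m\le|S|\le n_k-m}}\|B_{S,V_k\setminus S}\|,\qquad
\delta_k=(1-q)\min_{j\ge2}|\lambda_j(L_k)-n_kp|,
\]
where an empty minimum is $+\infty$. Thus $\gamma_k(m)$ is $1-q$ times the least strength of a cut with at least $m$ nodes on each side.

\begin{theorem}\label{thm:main}
There are an absolute constant $C_0$ and a randomized polynomial-time algorithm with input $(A,t)$ such that, for all $K$, $A_1,\dots,A_K$, $p$ and $q$, the output $\cP$ has the following properties with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] $\cP$ is pure.
\item[(b)] $\rho(B,\cP)\le C_0\tau$.
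\item[(c)] Whenever $0<m\le n_k/3$ and $\gamma_k(m)>C_0\tau$, one part contains more than $n_k-m$ nodes of $V_k$.
\item[(d)] Every community with $\delta_k>C_0\tau$ is a part of $\cP$.
\end{enumerate}
\end{theorem}

Running time counts real arithmetic operations, random samples and symmetric eigendecompositions. Parts (c) and (d) apply to each community separately, even if the others cannot be recovered. Part (d) gives exact recovery in the range $p<p^*$ of \cite{CH15noisy}, up to a margin $O(\tau/n)$, and also in every sufficiently wide gap of the Laplacian spectra above it.

Earlier recovery guarantees for arbitrary communities require them to be better connected inside than outside. Besides \cite{CH15noisy,CH15} and their extension to several communities \cite{CH18}, the closest works are the following. Makarychev, Makarychev and Vijayaraghavan \cite{MMV} approximately recover two equal communities of edge expansion at least $Cnp$. Bhaskara et al.\ \cite{Bhaskara} prove exact recovery by the Fiedler vector when the internal degrees and the spectral gap are at least $C(np+\sqrt n)$. Algorithms that do not rely on such conditions typically assume a particular interior, such as a block model \cite{McSherry,AS} or a planted dense cycle \cite{MWZ}. In the semirandom planted clique problem \cite{FK}, one community is a clique and the other is arbitrary. There a short list containing the clique can be found for sizes within logarithmic factors of $\sqrt n$ \cite{BBKS,GW}. The models in \cite{MMV,Bhaskara,FK} allow an adversary to act after seeing the random edges, and ours does not. Numerical block diagonalization through approximately commuting matrices is studied in \cite{MM}. We know of no earlier efficient algorithm that succeeds under a lower bound on cut strength alone.

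Several ingredients of the algorithm are known. Producing independent Gaussian copies of one observation is the cloning device used in average-case reductions \cite{BBH}. Singular value thresholding is a standard estimator \cite{Chatterjee}. Retaining findings that persist across perturbed copies is the idea of stability selection \cite{MB}, and sign symmetry is used for calibration in \cite{BC,HC}. The new steps are the invariance argument of Section~\ref{sec:pure} and the uniform agreement result of Section~\ref{sec:strong}.

\section{Sign Agreement Analysis}
For $S\subset[n]$ let $\Sigma_S$ be the diagonal matrix with entries $1$ on $S$ and $-1$ elsewhere. For symmetric $X$, the matrix $X^S=(X-\Sigma_SX\Sigma_S)/2$ retains the entries of $X$ that cross the cut. Since $\Sigma_{S\triangle S'}=-\Sigma_S\Sigma_{S'}$,
\begin{equation}\label{eq:triangle}
\|X^S\|=\|X_{S,S^c}\|\le\|X\|,\qquad \|X^{S\triangle S'}\|\le\|X^S\|+\|X^{S'}\|.
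\end{equation}
The residual is a seminorm in $X$, is at most $\|X\|$, and does not increase when parts are merged.

Let $\phi_\theta(x)=\sgn(x)\max\{|x|-\theta,0\}$, applied to symmetric matrices through their eigenvalues. As $\phi_\theta$ is odd and $\Sigma_SX^S\Sigma_S=-X^S$, the matrix $\phi_\theta(X^S)$ is supported on pairs that cross the cut.

\subsection{The Algorithm}
The input is a symmetric matrix $M$ with zero diagonal and entries in $[-1,1]$. For a network we take $M=A-A'$, where $A'$ is an independent Erd\H{o}s--R\'enyi graph with edge probability $t$.

Let $Q=|M|$ entrywise and $R=\lceil64\log n\rceil$. Draw independent symmetric matrices $H,H',H_1,\dots,H_R$ with zero diagonal and independent standard Gaussian entries above it. With $\bar H=\frac1R\sum_rH_r$, set
\[
Z^{\pm}=M\circ|H|\pm Q\circ H',\qquad Y_r=Z^++\sqrt{2R}\;Q\circ(H_r-\bar H).
\]

\emph{Stage 1.} Start from the partition into singletons and perform $10n$ rounds. In each round toss a fresh fair coin for every node, and let $S$ be the union of the parts whose smallest node received heads. A triple $(\theta,u,v)$ with $\theta\in\{1,\dots,4n\}$, $u\in S$ and $v\notin S$ \emph{passes} if
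\begin{equation}\label{eq:test1}
\Big|\sum_{r=1}^R\sgn\big(\phi_\theta(Y_r^S)_{uv}\big)\Big|>\frac R2 .
\end{equation}
If some triple passes, take the first in a fixed order and merge the parts of $u$ and $v$.

\emph{Stage 2.} While there are a node $v$ and a part $T\not\ni v$ with
\begin{equation}\label{eq:test2}
\Big|\sum_{u\in T}Z^-_{vu}\Big|>5\Big(\log n\sum_{u=1}^nQ_{vu}^2\Big)^{1/2},
\end{equation}
take the first such pair in a fixed order and merge $T$ with the part of $v$. Output the final partition $\cP$. This stage is needed only for Theorem~\ref{thm:main}(d).

\begin{proposition}\label{prop:matrix}
(i) Let $M$ be random. Suppose that, given $Q$ and the internal entries of $M$, the nonzero external entries above the diagonal have independent fair signs. Then $\cP$ is pure with probability $1-O(n^{-3})$.

(ii) Let $M$ be any fixed input and let $d\ge\log n$ be any number with $\max_u\sum_vM_{uv}^2\le d$. Then $\rho(M,\cP)\le C\tau(d)$ with probability $1-O(n^{-9})$.
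\end{proposition}

We use three standard facts. In (F2) and (F3), $N$ is a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above it.
\begin{itemize}
\item[(F1)] If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\E\|\nabla f\|^2$ and $\Pr(f>\E f+x)\le e^{-x^2/(2\ell^2)}$ \cite{BLM}.
\item[(F2)] If $N_{uv}$ is Gaussian with variance $b_{uv}^2\le b^2$, then $\E\|N\|\le C\max_u(\sum_vb_{uv}^2)^{1/2}+Cb\sqrt{\log n}$ \cite[Thm.~1.1]{BvH}. By (F1), $\|N\|$ exceeds its mean by $bx$ with probability at most $e^{-x^2/4}$.
\item[(F3)] Suppose $\E|N_{uv}|^j\le j!\,b^jw_{uv}$ for all integers $j\ge2$, where $\max_u\sum_vw_{uv}\le d$ and $d\ge\log n$. Then $\|N\|+\|N\one\|_\infty\le Cb\sqrt{d\log n}$ with probability at least $1-n^{-9}$. This follows from the matrix and scalar Bernstein inequalities \cite[Thm.~6.2]{Tropp}.
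\end{itemize}

\subsection{Absence of False Merges}\label{sec:pure}
\begin{proof}[Proof of Proposition~\ref{prop:matrix}(i)]
Condition on $Q$, on the coins, and on the internal entries of $M,H,H',H_1,\dots,H_R$. For an external pair, $M_{uv}|H_{uv}|$ is then centered Gaussian with variance $Q_{uv}^2$. Hence $Z^-_{uv},(Y_1)_{uv},\dots,(Y_R)_{uv}$ are jointly Gaussian and centered. The first has variance $2Q_{uv}^2$ and is uncorrelated with the others, while
\[
\operatorname{Cov}\big((Y_r)_{uv},(Y_s)_{uv}\big)=2Q_{uv}^2+2RQ_{uv}^2\big(1_{r=s}-1/R\big)=2RQ_{uv}^2\,1_{r=s}.
\]
So all these variables, over all external pairs, are independent and symmetric.

Let $\Gamma_1,\dots,\Gamma_R$ be diagonal sign matrices that are constant on each community, with all $RK$ signs fair and independent of each other and of everything else. By the preceding paragraph, $(\Gamma_rY_r\Gamma_r)_{r\le R}$ has the same conditional law as $(Y_r)_{r\le R}$. Moreover
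\begin{equation}\label{eq:equiv}
\phi_\theta\big((\Gamma_rY_r\Gamma_r)^S\big)=\Gamma_r\,\phi_\theta(Y_r^S)\,\Gamma_r .
\end{equation}

Consider the \emph{guided run} of Stage 1, which ignores every triple whose pair $u,v$ is external. Conjugation by $\Gamma_r$ leaves internal entries unchanged. By \eqref{eq:equiv} and induction on the rounds, the guided run therefore visits the same sets $S_1,\dots,S_{10n}$ on the inputs $(Y_r)$ and $(\Gamma_rY_r\Gamma_r)$.

Now fix $(Y_r)$, and with it these sets. For an external pair, \eqref{eq:equiv} multiplies the $R$ terms of \eqref{eq:test1} by independent fair signs. By Hoeffding's inequality, a given external triple passes in a given round with probability at most $2e^{-R/8}\le2n^{-8}$. There are at most $40n^4$ choices of round and triple. By equality of the laws, with probability at least $1-80n^{-4}$ no external triple passes along the guided run on $(Y_r)$. The actual run then coincides with the guided run.

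For Stage 2, condition also on $Y_1,\dots,Y_R$, and continue the guided run using only pairs $(v,T)$ in a common community. This continuation is deterministic, because it reads only internal entries of $Z^-$. It visits at most $n$ partitions, all pure. If $v$ and $T$ lie in different communities, the sum in \eqref{eq:test2} is centered Gaussian with variance at most $2\sum_uQ_{vu}^2$, so \eqref{eq:test2} holds with probability at most $2n^{-25/4}$. A union bound over at most $n^3$ tests finishes the proof.
\end{proof}

\subsection{Sign Agreement on Strong Cuts}\label{sec:strong}
For the rest of this section $M$ and $d$ are as in Proposition~\ref{prop:matrix}(ii), and we may assume $d\le n$. The sets examined in Stage 1 depend on the Gaussian matrices, so we need a statement that holds for all cuts at once.

\begin{lemma}\label{lem:agree}
There is an absolute constant $C_1$ such that, with probability $1-O(n^{-9})$, every $S\subset[n]$ with $\|(Z^+)^S\|\ge C_1\tau(d)$ has a passing triple.
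\end{lemma}

\begin{proof}
By (F1), $\|Z^+\|_F\le\|H\|_F+\|H'\|_F\le4n$ except with probability $2e^{-n^2/4}$. Condition on such a $Z^+$. For a given $S$ write $X=(Z^+)^S$ and $s=\|X\|\le4n$. It suffices to find an integer $\theta\in[1,s]$ and a symmetric matrix $F$ supported on the cut with
\begin{equation}\label{eq:goal}
\frac1R\sum_{r=1}^R\|\phi_\theta(Y_r^S)-F\|_F^2<\frac14\|F\|_F^2 .
\end{equation}
Indeed, some entry then satisfies $\frac1R\sum_r(\phi_\theta(Y_r^S)_{uv}-F_{uv})^2<F_{uv}^2/4$. In particular $F_{uv}\ne0$, so the pair crosses the cut. Fewer than $R/4$ copies can fail to have the sign of $F_{uv}$, which gives \eqref{eq:test1}.

Let $N_X(\theta)$ be the number of eigenvalues of $X$ with absolute value greater than $\theta$. If symmetric matrices $X,Y$ have orthonormal eigenpairs $(\lambda_j,x_j)$ and $(\mu_i,y_i)$, then
\[
\|\phi_\theta(Y)-\phi_\theta(X)\|_F^2=\sum_{i,j}\big(\phi_\theta(\mu_i)-\phi_\theta(\lambda_j)\big)^2\langle y_i,x_j\rangle^2
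\le\sum_{\max(|\mu_i|,|\lambda_j|)>\theta}\langle y_i,(Y-X)x_j\rangle^2 .
\]
Here we used that $\phi_\theta$ is $1$-Lipschitz and that $\langle y_i,(Y-X)x_j\rangle=(\mu_i-\lambda_j)\langle y_i,x_j\rangle$. It follows that $\phi_\theta$ is $1$-Lipschitz in the Frobenius norm, and that
\begin{equation}\label{eq:perturb}
\|\phi_\theta(Y)-\phi_\theta(X)\|_F^2\le\|Y-X\|^2\big(N_Y(\theta)+N_X(\theta)\big).
\end{equation}
Weyl's inequality gives $N_Y(\theta)\le N_X(\theta-\|Y-X\|)$. By the definition of $\tau$, at least one of the following two cases applies.

\medskip\noindent\emph{Case 1: $s\ge C_1\sqrt d\log^{3/2}n$.}
By (F2), with probability at least $1-n^{-9}$ we have $\|Y_r-Z^+\|\le\sigma:=C\sqrt{Rd}$ for all $r$. By \eqref{eq:triangle}, $\|Y_r^S-X\|\le\sigma$ then holds for all $S$ simultaneously. Put $h=\lceil5\sigma\rceil$ and $\ell=\lceil\log_2n\rceil$. For large $C_1$ we have $s>2\ell h$, so $N_X(2\ell h)\ge1$. Since $N_X(0)\le n$, some $j\in\{0,\dots,\ell-1\}$ satisfies $N_X(2jh)\le2N_X((2j+2)h)$. Take $\theta=(2j+1)h$ and $F=\phi_\theta(X)\ne0$. Then \eqref{eq:perturb} gives, for each $r$,
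\[
\|\phi_\theta(Y_r^S)-F\|_F^2\le2\sigma^2N_X(\theta-h)\le\tfrac4{25}h^2N_X(\theta+h)\le\tfrac4{25}\|F\|_F^2 .
\]
This proves \eqref{eq:goal}.

\medskip\noindent\emph{Case 2: $s\ge C_1\sqrt{n\log n}$.}
Here we compare the thresholded copies with their common mean. We show that \eqref{eq:goal} fails for a fixed $S$ with probability at most $e^{-2n}$, which allows a union bound over all $2^n$ sets. The constants $C$ below do not depend on $C_1\ge1$.

Let $Y=Y_1^S$. Every $Y_r^S$ has the law of $Y$. The entries of $Y-X$ above the diagonal are independent centered Gaussians of variance at most $2R$. By (F2) there is $\eta=C\sqrt{nR}$ with
\[
\Pr(\|Y-X\|>\eta)\le e^{-n},\qquad \E\|Y-X\|^2\le\eta^2 .
\]
Take $C_1$ so large that $\eta\le s/1000$.

\emph{Choice of a scale.} There is an integer $a\in[s/130,s/8]$ such that $\nu:=N_X(4a)\ge1$ and
\begin{equation}\label{eq:scale}
N_X(a/4)\,\log^2(en/\nu)\le Cn .
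\end{equation}
To see this, let $a_1=\lfloor s/8\rfloor$. If $N_X(a_1/4)\le n/\log^2n$, take $a=a_1$. Otherwise take $a=\lfloor a_1/16\rfloor$. In that case $\nu>n/\log^2n$ and $N_X(a/4)\le16\|X\|_F^2/a^2\le Cn/\log n$, so \eqref{eq:scale} holds again. Note that $\eta\le a/4$.

\emph{Choice of a threshold.} The function $\cE(\theta)=\E\|\phi_\theta(Y)\|_F^2$ is nonincreasing, and $\cE(a)\le n\E\|Y\|^2\le4ns^2$. When $\|Y-X\|\le\eta$, at least $\nu$ eigenvalues of $Y$ exceed $3a$ in absolute value. Hence $\cE(2a)\ge\nu a^2/2$. So $\cE(a)\le2^\ell\cE(2a)$ for a positive integer $\ell\le C\log(en/\nu)$. Put $h=\lfloor a/\ell\rfloor\ge a/(2\ell)$. One of the integers $\theta\in\{a+h,\dots,a+\ell h\}$ satisfies $\cE(\theta-h)\le2\cE(\theta)$. For this $\theta$,
\begin{equation}\label{eq:count}
\cE(\theta)\ge\frac{a^2}2,\qquad \E N_Y(\theta)\le\frac{\cE(\theta-h)}{h^2}\le\frac{8\ell^2}{a^2}\,\cE(\theta).
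\end{equation}

\emph{Variance.} Let $F=\E\phi_\theta(Y)$ and $\cV=\E\|\phi_\theta(Y)-F\|_F^2$. Each entry of $Y$ is either identically zero or a nondegenerate Gaussian. The polynomials $\det(Y\pm\theta I)$ do not vanish at $Y=0$, so almost surely no eigenvalue $\mu_i$ of $Y$ equals $\pm\theta$. At such a point the derivative of the matrix map $\phi_\theta$ acts, in the eigenbasis of $Y$, as entrywise multiplication by
\[
D_{ij}=\frac{\phi_\theta(\mu_i)-\phi_\theta(\mu_j)}{\mu_i-\mu_j},
\]
read as $\phi_\theta'(\mu_i)$ when $\mu_i=\mu_j$ \cite[Thm.~V.3.3]{Bhatia}. The squared Hilbert--Schmidt norm of this linear map is $\sum_{i,j}D_{ij}^2$. The coordinates of $Y$ along the orthonormal matrices $(e_ue_v^T+e_ve_u^T)/\sqrt2$, $u<v$, have variance at most $4R$. Applying the variance bound in (F1) to each entry and summing gives $\cV\le4R\,\E\sum_{i,j}D_{ij}^2$.

We always have $|D_{ij}|\le1$, and $D_{ij}=0$ if $|\mu_i|,|\mu_j|\le\theta$. If $|\mu_i|>\theta$ and $|\mu_j|\le\theta/2$, then $|D_{ij}|\le2|\phi_\theta(\mu_i)|/\theta$. Therefore
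\[
\sum_{i,j}D_{ij}^2\le\frac{8n}{\theta^2}\|\phi_\theta(Y)\|_F^2+2N_Y(\theta)N_Y(\theta/2).
\]
When $\|Y-X\|\le\eta$ we have $N_Y(\theta/2)\le N_X(a/4)$. Using \eqref{eq:count} and then \eqref{eq:scale},
\[
\cV\le\frac{32R}{a^2}\big(n+2\ell^2N_X(a/4)\big)\cE(\theta)+8Rn^2e^{-n}\le\frac{CRn}{s^2}\,\cE(\theta)+1 .
\]
For large $C_1$ this is at most $\cE(\theta)/101$. Since $\|F\|_F^2=\cE(\theta)-\cV$, we obtain $\sqrt{\cV}\le\|F\|_F/10$ and $\|F\|_F\ge a/2$.

\emph{Concentration.} Let $\Psi$ be the square root of the left side of \eqref{eq:goal}, so that $\E\Psi\le\sqrt{\cV}$. Regard $\Psi$ as a function of the entries of $H_1,\dots,H_R$ above the diagonal. Subtracting $\bar H$ is an orthogonal projection. A change of Euclidean length $x$ in these entries therefore changes $(Y_r^S)_{r\le R}$ by at most $2\sqrt R\,x$ in total Frobenius norm. Hence $\Psi$ is $2$-Lipschitz. By (F1), except with probability $e^{-2n}$,
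\[
\Psi\le\sqrt{\cV}+4\sqrt n<\tfrac12\|F\|_F ,
\]
which is \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:matrix}(ii)]
Fix Gaussian matrices for which the conclusion of Lemma~\ref{lem:agree} holds. In a given round, let $S^*$ attain the current residual of $Z^+$. Both $S$ and $S\triangle S^*$ are uniformly random unions of parts. By \eqref{eq:triangle}, $\|(Z^+)^S\|$ is thus at least half the current residual with conditional probability at least $1/2$. By Hoeffding's inequality this happens in at least $n$ of the $10n$ rounds, except with probability $e^{-n}$.

If the residual of $Z^+$ after Stage 1 were at least $2C_1\tau$, it would have been at least that large throughout, and each of those rounds would have produced a merge. At most $n-1$ merges are possible. Hence $\rho(Z^+,\cP)<2C_1\tau$.

Finally, $\E Z^+=\kappa M$ with $\kappa=\sqrt{2/\pi}$. By (F3) with $w_{uv}=Q_{uv}^2$, we have $\|Z^+-\kappa M\|\le C\sqrt{d\log n}\le C\tau$ with probability at least $1-n^{-9}$. So $\rho(M,\cP)\le C\tau$.
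\end{proof}

\section{Upper and Lower Bounds on the Critical Cut Strength}
We first derive the upper bound stated in Theorem~\ref{thm:main}. We use an elementary grouping fact.
\begin{itemize}
\item[(G)] Let $0<b\le N/3$. If a set of size $N$ is divided into parts of size at most $N-b$, then some union of parts has size in $[b,N-b]$.
\end{itemize}
Indeed, take a part of size at least $b$ if there is one. Otherwise add parts until their total size first reaches $b$, at which point it is less than $2b$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entries of $M=A-A'$ above the diagonal are independent, and the external ones are symmetric. Proposition~\ref{prop:matrix}(i) gives (a).

We have $\E M=B$ and $\sum_v\E|M_{uv}|\le\Delta+2nt\le2d$. By the Chernoff bound and (F3), with probability $1-O(n^{-9})$ every row of $M$ has at most $Cd$ nonzero entries and $\|M-B\|\le C\tau$. Proposition~\ref{prop:matrix}(ii) then gives
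\begin{equation}\label{eq:resB}
\rho(B,\cP)\le\rho(M,\cP)+\|M-B\|\le C\tau,
\end{equation}
which is (b). If no part contained more than $n_k-m$ nodes of $V_k$, then (G), applied to the sets $P\cap V_k$ for $P\in\cP$, would give $\gamma_k(m)\le\rho(B,\cP)$. This proves (c).

For (d), write $\cL(W)=\diag(W\one)-W$. Apply (F3), with $w_{uv}=\E|M_{uv}|$, to $Z^--\kappa B$ and to its internal part. Together with \eqref{eq:resB}, this gives an absolute constant $C_2$ such that, with probability $1-O(n^{-9})$,
\[
\rho(Z^-,\cP)\le C_2\tau,\qquad \|\cL(Z^-_{V_k,V_k})-\kappa\cL(B_{V_k,V_k})\|\le C_2\tau\quad\text{for all }k,
\]
and every threshold in \eqref{eq:test2} is at most $C_2\tau$. Choose $C_0\ge4C_2/\kappa$, and fix $k$ with $\delta_k>C_0\tau$.

On vectors orthogonal to $\one$, the matrix $\cL(B_{V_k,V_k})$ acts as $(1-q)(L_k-n_kpI)$. So $\|\cL(Z^-_{V_k,V_k})x\|\ge3C_2\tau\|x\|$ for all $x\perp\one$. Suppose $V_k$ is the disjoint union of nonempty sets $S$ and $T$, each a union of parts. Taking $x=\one_S-(|S|/n_k)\one$ gives
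\begin{equation}\label{eq:lap}
9C_2^2\tau^2\,\frac{|S||T|}{n_k}\le\|Z^-_{S,T}\one_T\|^2+\|Z^-_{T,S}\one_S\|^2 .
\end{equation}
The right side is at most $C_2^2\tau^2n_k$, so $S$ and $T$ cannot both have at least $n_k/3$ nodes. By (G), some part $T\subset V_k$ has more than $2n_k/3$ nodes.

Suppose that $S=V_k\setminus T$ is nonempty. Stage 2 has stopped, so each entry of $Z^-_{S,T}\one_T$ is at most $C_2\tau$ in absolute value. The right side of \eqref{eq:lap} is then at most $2C_2^2\tau^2|S|$, while the left side exceeds $6C_2^2\tau^2|S|$. This contradiction shows that $T=V_k$.
\end{proof}

We next show that no algorithm can have purity together with a residual of smaller order than $\sqrt{np\log n}$. The proof adapts the node exchange argument used for exact recovery in block models \cite{ABH,MNS} to algorithms that may leave many nodes unassigned.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n$ be even, $q=0$ and $(\log n)/n\le p\le1/2$. For every algorithm, of any running time and with knowledge of $p$, there are two communities of size $n/2$ and maximum degree at most $Cnp$ for which
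\[
\Pr\big(\cP\text{ is pure and }\rho(B,\cP)\le c\sqrt{np\log n}\big)=o(1)\qquad(n\to\infty).
\]
\end{theorem}

\begin{proof}
Choose the bisection $\{V_1,V_2\}$ uniformly at random. Draw the internal edges independently with probability $p'=p+\varepsilon$, where $\varepsilon=c_0\sqrt{p\log n/n}$ and $c_0\le1/2$ is fixed below. By Bernstein's inequality and union bounds, there is $C_3\ge1$, independent of $c_0$, such that the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(E1)] The number of neighbors of each node in each half is within $C_3\sqrt{np\log n}$ of $np/2$.
\item[(E2)] All disjoint $S,T\subset V_1$ are joined by at least $p'|S||T|-C_3n\sqrt{np}$ edges.
\end{enumerate}
Let $U$ be a largest part of $\cP$. If $\cP$ is pure and $|U|\le n/3$, then (G) splits $V_1$ into unions of parts $S,T$ with at least $n/6$ nodes each. Under (E2),
\[
\rho(B,\cP)\ge\frac{\one^TB_{S,T}\one}{\sqrt{|S||T|}}\ge\frac{\varepsilon n}6-6C_3\sqrt{np}>\frac{c_0}{7}\sqrt{np\log n}.
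\]
Take $c=c_0/7$. It remains to bound the probability that (E1) holds, $|U|>n/3$, and $U$ lies in one half.

Condition on $A$ and on the algorithm's randomness, which fixes $U$, and assume $|U|>n/3$. The posterior probability of a bisection is proportional to $\omega^{e}$, where $e$ is its number of internal edges and
\[
\omega=\frac{p'(1-p)}{p(1-p')},\qquad 0<\log\omega\le\frac{3\varepsilon}{p}.
\]
Call a bisection \emph{good} if it satisfies (E1) and has $U$ in one half. In a good bisection, exchange a node $u\in U$ with a node $v$ of the other half. This lowers $e$ by at most $5C_3\sqrt{np\log n}$. With $c_0=1/(30C_3)$, it multiplies the posterior probability by at least $n^{-15c_0C_3}=n^{-1/2}$.

Each good bisection admits $|U|n/2$ exchanges. The result of an exchange determines $u$, as the only node of $U$ separated from the others, so it arises from at most $n/2$ exchanges. The posterior probability of the set of good bisections is therefore at most $\sqrt n/|U|\le3/\sqrt n$.

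The success probability averaged over the random communities is thus $o(1)$. By (E1) their degrees are at most $Cnp$ with probability $1-o(1)$, so some fixed choice has the stated properties.
\end{proof}

In these instances $d$ has order $np$. Theorem~\ref{thm:main}(a),(b) is therefore optimal up to a constant for each fixed $p\in(0,1/2]$, and up to a factor $O(\log n)$ throughout the range of Theorem~\ref{thm:lower}.

\section{Performance Evaluation}
\subsection{Structured Communities}
We evaluate the guarantee analytically on two families. In both, $p\in(0,1)$ and $q\in[0,1)$ are fixed, constants may depend on them, and the other communities are arbitrary.

\emph{Chains of small groups.} Suppose $V_k$ consists of at least two groups of size $w$ arranged along a path, with consecutive groups completely joined. All other internal pairs are arbitrary. Consider a cut with at least $\epsilon n_k$ nodes on each side, where $\epsilon\le1/3$. Each side holds at least $\epsilon w$ nodes of some group, and each group has at least $\epsilon w$ nodes on some side. So two consecutive groups have at least $\epsilon w$ nodes on opposite sides, and
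\[
\gamma_k(\epsilon n_k)\ge(1-q)(1-p)\epsilon w .
\]
If $w\ge C\sqrt{n\log n}/\epsilon$, the algorithm returns a part that contains all but an $\epsilon$ fraction of $V_k$ and no other node.

This includes the case where $n_k=n/2$, $w$ has order $\sqrt{n\log n}$, and the remaining internal pairs are random with the external probability $p$. The middle cut of the community then has only $O(n\log n)$ more edges than a random cut on average, out of order $n^2$. The expansion and gap hypotheses of \cite{MMV,Bhaskara} fail for such a community.

\emph{Geometric communities.} Suppose the nodes of $V_k$ are arbitrary points in a Euclidean space of fixed dimension, joined when their distance is below some radius. By a theorem of Alon et al.\ \cite{APPRS}, any disjoint $S,T\subset V_k$ contain subsets of sizes at least $c'|S|$ and $c'|T|$ that are completely joined or not joined at all, where $c'>0$ depends only on the dimension. Hence
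\[
\gamma_k(m)\ge c'(1-q)\min\{p,1-p\}\sqrt{mn_k/2}.
\]
If $n_k$ is a fixed fraction of $n$, the algorithm returns all but $O(\log n)$ nodes of $V_k$ and no other node. This holds at every fixed $p\in(0,1)$, including values far above $p^*$, and even if the community is disconnected.

\subsection{Unknown Edge Probabilities}
Purity relies on knowing $t$. Without it we can still recover the communities approximately under the same cut condition.

\begin{corollary}
Fix $\beta\in(0,1/2]$. There are a constant $C_\beta$ and a randomized polynomial-time algorithm with input $(A,\beta)$ such that the following holds. If $m>0$ and every community satisfies $3m\le n_k\le(1-\beta)n$ and $\gamma_k(m)>C_\beta\tau$, then with probability at least $1-1/n$ the output wrongly joins or wrongly separates at most $2mn$ pairs of nodes.
\end{corollary}

\begin{proof}
Let $\Delta_A$ be the largest observed degree, and put $\bar t=\min\{1,(2\Delta_A+24\log n)/(\beta n)\}$. Each node lies in at least $\beta n$ external pairs. The Chernoff bound gives $t\le\bar t$ and $n\bar t=O_\beta(d)$ with probability $1-O(n^{-3})$. Run the algorithm with each multiple $t'$ of $n^{-4}$ in $[0,\bar t]$ in place of $t$. Return the output $\widehat\cP$ that minimizes $\sum_P|P|^2$, and let $\hat t$ be its parameter.

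Proposition~\ref{prop:matrix}(ii) holds for any input, and in the run with parameter $t'$ the mean of $M$ is $B+(t-t')(J-I)$. The proof of \eqref{eq:resB} and a union bound over the grid give
\begin{equation}\label{eq:grid}
\rho\big(B+(t-\hat t)J,\widehat\cP\big)=O_\beta(\tau).
\end{equation}
The run at the largest grid point not exceeding $t$ can be coupled to agree with a run at $t$, except with probability $n^{-2}$. Its output is therefore pure with probability $1-O(n^{-2})$, and then
\begin{equation}\label{eq:squares}
\sum_{P\in\widehat\cP}|P|^2\le\sum_kn_k^2\le(1-\beta)n^2 .
\end{equation}
In particular no part of $\widehat\cP$ has more than $(1-\beta/2)n$ nodes.

By (G) there are a union $S$ of parts of $\widehat\cP$ and a union $S'$ of communities such that $S$, $S'$ and their complements all have at least $\beta n/2$ nodes. One of the rectangles
\[
(S\cap S')\times(S^c\setminus S'),\qquad (S\setminus S')\times(S^c\cap S')
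\]
then has both sides at least $\beta n/4$. The matrix $B$ vanishes on this rectangle, so \eqref{eq:grid} gives $n|t-\hat t|=O_\beta(\tau)$. Using \eqref{eq:grid} again, $\rho(B,\widehat\cP)\le C_\beta\tau$ for a suitable $C_\beta$.

As in the proof of Theorem~\ref{thm:main}(c), each community has more than $n_k-m$ nodes in a single part. At most $mn$ internal pairs are thus separated. By the first inequality in \eqref{eq:squares}, the number of joined external pairs is no larger.
\end{proof}

\section{Conclusion}
For fixed communities interconnected at a known random density, a lower bound on the operator norm of internal cuts suffices for recovery in polynomial time, on either side of the phase transition of the Fiedler vector. False merges can be avoided with no assumption on the communities. In dense networks the critical cut strength for these two guarantees has order $\sqrt{n\log n}$. It remains open whether the extra factor $\log n$ in sparse networks can be removed, and whether purity can be retained when the external density is unknown.

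\end{document}
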